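# Instance-dependent positive-unlabeled learning with a nonparametric propensity score

Claude

*Autonomous unpublished manuscript*

**Abstract.** In positive-unlabeled (PU) learning, only some of the positive training examples carry a label. When the probability of labeling, the propensity score, depends on the features, the data reveal only its product with the class posterior. The double logistic model separates the two factors by assuming that both are logistic and that the posterior has the larger slope. We show that the logistic form of the propensity score can be dropped. We define a nonparametric class of analytic propensity scores of slope at most $\Gamma$, and prove that a logistic posterior with slope vector $\beta$ is identifiable over this class if and only if $\|\beta\|>\Gamma$. Joint empirical risk minimization then converges at the rate $n^{-(1-\Gamma/\|\beta\|)/2+o(1)}$, and this exponent is optimal. For a $k$-sparse $\beta\in\mathbb R^p$, an unknown smooth feature distribution and a non-cancellation condition, the minimax rate is $(k\log(\mathrm ep/k)/n)^{(1-\Gamma/|\beta|)/2}$ up to constants. There is thus no curse of dimensionality, although the propensity score is an unknown function of all $p$ features. For Gaussian features and polynomially large samples, we attain the rate for $k=p$ in polynomial time.

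*Keywords:* positive-unlabeled learning, propensity score, selected at random assumption, identifiability, minimax rates

## 1. Introduction

### 1.1. PU learning

PU learning is the task of fitting a binary classifier when some positive examples are labeled and all other examples are unlabeled [1]. Medical records are a typical case. A recorded diagnosis shows that a patient is ill, but its absence does not show that the patient is healthy.

The probability that a positive example with features $x$ is labeled is the propensity score $e(x)$. If $y(x)$ is the posterior probability of the positive class, then the probability of seeing a label is

$$s(x)=e(x)\,y(x).\tag{1}$$

Much of the theory takes $e$ to be constant, which is the Selected Completely At Random (SCAR) assumption [2]. The more realistic Selected At Random (SAR) assumption lets $e$ depend on $x$ [3]. Equation (1) then has many solutions. The basic questions are what must be assumed about $e$ in order to recover $y$, and how many observations this takes.

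### 1.2. Related works

Under SCAR, Song and Raskutti [4] obtained optimal rates for a sparse logistic posterior, and Li, Xu and Sang [5] identified block additive models. Under SAR, Coudray et al. [6] proved nearly minimax risk bounds, but with the propensity score known on the labeled examples. An unknown score has been handled by restricting it to a subset of the features [3], by making it linear in $y$ [7], or by giving it a parametric form.

The main parametric model takes $y(x)=\sigma(\beta^Tx)$ and $e(x)=\sigma(\gamma^Tx)$, where $\sigma$ is the logistic function [8, 9, 10]. It is identifiable up to the interchange of $\beta$ and $\gamma$ [8, 10, 11]. Rejchel, Teisseyre and Mielniczuk [12] exclude the interchange by assuming $\|\beta\|>\|\gamma\|$, as in [10], and observe that any norm will do. They prove risk consistency of the joint empirical risk minimizer, which concerns the product $s$. They point to the parametric form of $e$ as the limitation of the model, and leave variable selection open.

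Shajarisales, Spirtes and Zhang [8] motivate the same ordering by the informal postulate that $e$ is smoother than $y$. Their theorems concern parametric families. We know of no earlier result that identifies $y$ from a nonparametric version of this postulate, or that gives the resulting rate.

Several of our tools have precedents. Fefferman [13] identified neural networks from their complex singularities. Butucea and Matias [14] estimated a noise level from the high frequencies of an empirical characteristic function. The Hölder stability of analytic continuation is classical [15]. Second moments with Fourier weights appear in [16]. The reduction of dimension by Hermite coefficients in Section 2.4 follows [17].

### 1.3. Contribution and proposed method

Our starting point is a reading of the ordering condition in [12]. The function $\sigma(\gamma^Tx)$ extends to complex $x$ up to distance $\pi/\|\gamma\|$ from the real space, where it has poles. So $\|\beta\|>\|\gamma\|$ says that *the singularities of $s$ nearest to the real space belong to the posterior*. This statement makes sense for a propensity score of any form. The singularities can be located from real data, because they govern the Fourier transform of the labeled sample at high frequencies.

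The contributions are the following.

1. We prove that the ordering of slopes is necessary and sufficient for identifiability with a nonparametric propensity score (Theorem 1).
2. We show that joint risk minimization recovers the posterior itself, with rate exponent $(1-\Gamma/\|\beta\|)/2$ (Theorem 2). No estimator has a better exponent (Theorem 3).
3. We propose the **F**ourier **R**esidue **E**stimation **M**ethod (FREM). It attains the minimax rate in $n$, $p$ and the sparsity simultaneously, without estimating $e$, and it tolerates corrupted observations (Theorem 4).
4. We give a polynomial-time version for Gaussian features (Theorem 5).

## 2. Positive-unlabeled learning with a nonparametric propensity score

### 2.1. Preliminaries

Let $(X_j,Y_j,S_j)$, $j\le n$, be independent copies of $(X,Y,S)$. Here $X\in\mathbb R^p$ is the feature vector, $Y\in\{0,1\}$ is the class and $S\le Y$ is the label indicator. We observe only the pairs $(X_j,S_j)$.

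| Notation | Meaning |
|---|---|
| $y(x)$, $s(x)$ | $P(Y=1\mid X=x)$, $P(S=1\mid X=x)$ |
| $e(x)$ | $P(S=1\mid Y=1,X=x)$; upright $\mathrm e$ is Euler's number |
| $\sigma(t)$ | $1/(1+\mathrm e^{-t})$ |
| $\theta=(\alpha,\beta)$, $a_\theta(x)$ | intercept and slope; the index $\alpha+\beta^Tx$ |
| $\theta_*$, $a_*$ | the true parameter and its index |
| $\lvert\cdot\rvert$, $\lvert\cdot\rvert_0$ | Euclidean norm; number of nonzero entries |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_\circ$ | an arbitrary norm on $\mathbb R^p$ and its dual |
| $C$, $c$ | positive constants that may change between lines |

Fix $\Gamma>0$, put $\rho=\pi/\Gamma$, and define the tube

$$T_\Gamma=\{x+iv:\ x,v\in\mathbb R^p,\ \|v\|_\circ<\rho\}.$$

Let $\mathcal E_\Gamma$ be the class of functions $e:\mathbb R^p\to(0,1]$ that extend holomorphically to $T_\Gamma$ with no values in $(-\infty,0]$. We say that they have *slope at most* $\Gamma$, and we write $s_{\theta,e}=e\,\sigma(a_\theta)$.

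**Assumption 1.** $y=\sigma(a_*)$, $e\in\mathcal E_\Gamma$ and $\|\beta_*\|>\Gamma$.

On the strip $|\operatorname{Im}t|<\pi$ the function $\sigma$ omits $(-\infty,0]$, and it has poles at $\pm i\pi$. Hence $\sigma(\gamma_0+\gamma^Tx)\in\mathcal E_\Gamma$ if and only if $\|\gamma\|\le\Gamma$, so Assumption 1 contains the model of [12]. The class also contains:

- constants, and the psychometric scores $c_0+c_1\sigma(\gamma_0+\gamma^Tx)$ of [8] with $\|\gamma\|\le\Gamma$;
- all mixtures of logistic functions with slopes of norm at most $\Gamma/2$, since these have positive real part on $T_\Gamma$;
- for the Euclidean norm and $\varsigma^2\log(1+e_0^2)\ge\rho^2$, all functions

$$e(x)=\mathbb E\,d(x+\varsigma Z),\qquad Z\sim N(0,I_p),\tag{2}$$

with an arbitrary measurable $d:\mathbb R^p\to[e_0,1]$ and $e_0>0$.

Model (2) describes an annotator who applies any rule to a noisy copy of the features. Its extension is $e(x+iv)=\mathbb E[d(x+\varsigma Z)\exp(iv^TZ/\varsigma+|v|^2/2\varsigma^2)]$. By the Cauchy–Schwarz inequality, $|e(x+iv)-e(x)|^2\le\exp(|v|^2/\varsigma^2)-1<e_0^2$, so the real part is positive.

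**Lemma 1.** *If $e\in\mathcal E_\Gamma$, $x,w\in\mathbb R^p$ and $\|v\|_\circ<\rho$, then*

$$|\log e(x+w)-\log e(x)|\le\Gamma\|w\|_\circ,\qquad|\arg e(x+iv)|\le\Gamma\|v\|_\circ,$$

$$|\log e(x+iv)-\log e(x)|\le4\operatorname{artanh}\tan(\Gamma\|v\|_\circ/4).$$

All lemmas are proved in the Appendix.

### 2.2. Theoretical analysis for risk minimizers

The joint empirical risk of [12], with $e$ now a free function, is

$$Q_n(\theta,e)=-\frac1n\sum_{j=1}^n\big[S_j\log s_{\theta,e}(X_j)+(1-S_j)\log(1-s_{\theta,e}(X_j))\big].$$

For a compact $\Theta\subset\mathbb R^{p+1}$, let $(\hat\theta,\hat e)$ minimize $Q_n$ over $\Theta\times\mathcal E_\Gamma$ to within $1/n$.

**Assumption 2.** $\mathbb E\exp(w^TX)\le\exp(\mu^2|w|^2/2)$ for all $w\in\mathbb R^p$.

**Theorem 1.** *Suppose that the support of $X$ has nonempty interior.*

*(a) Let $\|\beta\|>\Gamma$, let $\theta'$ be arbitrary and let $e,e'\in\mathcal E_\Gamma$. If $s_{\theta,e}(X)=s_{\theta',e'}(X)$ almost surely, then $\theta=\theta'$ and $e=e'$.*

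*(b) If $\|\beta\|\le\Gamma$, then for every $t>0$ there is $e_t\in\mathcal E_\Gamma$ with $e_t\,\sigma(a_\theta+t)=\frac12\sigma(a_\theta)$.*

**Theorem 2.** *Fix $p$, $b>\Gamma$ and $\kappa>0$. Let $X$ satisfy Assumption 2 and have a density bounded away from zero on compact sets. Then for every $\nu<\frac12(1-\Gamma/b)$,*

$$P\big(|\hat\theta-\theta_*|>n^{-\nu}\big)\to0,$$

*uniformly over $\theta_*\in\Theta$ with $\|\beta_*\|\ge b$ and over $e\in\mathcal E_\Gamma$ with $e(0)\ge\kappa$. If the density is bounded away from zero only on some ball, the conclusion holds for some $\nu>0$.*

Our lower bound uses only the small class $\mathcal E^0_\Gamma\subset\mathcal E_\Gamma$ of scores with $|e-\frac12|\le\frac14$ on $T_\Gamma$. Put

$$r_n=\sqrt{k\log(\mathrm ep/k)/n},\qquad \operatorname{dist}(\theta,\theta')=\min\{|\theta-\theta'|,|\theta+\theta'|\}.$$

**Theorem 3.** *Let $X$ have any known distribution satisfying Assumption 2, and let $b>\Gamma$. There is $c=c(b,\Gamma,\mu)>0$ such that every estimator $\bar\theta$ satisfies the following.*

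*(a) For any norm, there are $\theta_*$ with $\|\beta_*\|=b$ and $e\in\mathcal E^0_\Gamma$ for which $\operatorname{dist}(\bar\theta,\theta_*)\ge c\,n^{-(1-\Gamma/b)/2}$ with probability at least $1/4$.*

*(b) For the Euclidean norm, $2\le k\le p$ and $r_n\le1$, there are $\theta_*=(0,\beta_*)$ with $|\beta_*|=b$, $|\beta_*|_0\le k$ and $e\in\mathcal E^0_\Gamma$ for which $\operatorname{dist}(\bar\theta,\theta_*)\ge c\,r_n^{1-\Gamma/b}$ with probability at least $1/4$.*

The exponent approaches the parametric value $1/2$ for slowly varying scores, and it vanishes exactly where identifiability is lost. Identification itself needs no knowledge of $\Gamma$. If two pairs satisfy Assumption 1 with different values of $\Gamma$, apply Theorem 1(a) with the larger value.

*Proof of Theorem 1.* (a) Write $a=a_\theta$ and $a'=a_{\theta'}$. The function

$$F=(1+\mathrm e^{-a'})e-(1+\mathrm e^{-a})e'=(1+\mathrm e^{-a})(1+\mathrm e^{-a'})(s_{\theta,e}-s_{\theta',e'})\tag{3}$$

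is holomorphic on $T_\Gamma$ and vanishes on a real open set. Hence $F\equiv0$.

Choose $v$ with $\|v\|_\circ=1$ and $\beta^Tv=\|\beta\|$. For each real $x$ with $a(x)=0$, the point $z=x+i\pi v/\|\beta\|$ lies in $T_\Gamma$ and satisfies $a(z)=i\pi$. Since $e(z)\ne0$, the number

$$a'(z)=a'(x)+i\pi\,\beta'^Tv/\|\beta\|\tag{4}$$

is an odd multiple of $i\pi$. Thus $a'$ vanishes on $\{a=0\}$, and $a'=ma$ for an odd integer $m$. In particular $\|\beta'\|>\Gamma$, and exchanging the two pairs gives $m=\pm1$.

If $m=-1$, then $\mathrm e^{a}e=e'\le1$. This gives $\log e(tv)\le-\alpha-t\|\beta\|$ for all $t$, which contradicts Lemma 1. So $m=1$.

(b) Take $e_t=\frac12[\mathrm e^{-t}+(1-\mathrm e^{-t})\sigma(a_\theta)]$. It omits $(-\infty,0]$ on $T_\Gamma$ because $\sigma(a_\theta)$ does. ∎

Theorem 2 needs a quantitative form of this argument.

**Lemma 2.** *Let $b>\Gamma$, $\kappa>0$ and $0<\omega<1-\Gamma/b$. There are a ball $\mathcal B\subset\mathbb R^p$ and a constant $C$ such that*

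$$|\theta-\theta'|\le C\sup_{\mathcal B}|s_{\theta,e}-s_{\theta',e'}|^\omega$$

*whenever $\theta,\theta'\in\Theta$, $e,e'\in\mathcal E_\Gamma$, $\|\beta\|\ge b$ and $e(0)\ge\kappa$. For a ball prescribed in advance, the inequality holds with some $\omega>0$.*

*Proof of Theorem 2.* By Lemma 1 and Cauchy's estimates, the functions $s_{\theta,e}$ have uniformly bounded derivatives of each order $m$.

For small $t$, the vector $X$ leaves a cube of side $C\sqrt{\log(1/t)}$ with probability at most $t^2$. Outside the cube we bracket the functions between $0$ and $1$. On the cube, their sup-norm entropy at precision $t^2$ is at most $C_m\log^{p/2}(1/t)\,t^{-2p/m}$ [18, Theorem 2.7.1]. Since $(\sqrt x-\sqrt{x'})^2\le|x-x'|$, the Hellinger bracketing entropy of the model at scale $t$ is $O(t^{-\varepsilon})$ for every $\varepsilon\in(0,1)$.

Put $t_n=Cn^{-1/(2+\varepsilon)}$. Under this entropy bound, [19, Theorem 1] gives an event of probability at least $1-4\exp(-cnt_n^2)$ on which every law at Hellinger distance at least $t_n$ from the truth has likelihood ratio below $\exp(-cnt_n^2)$. Our estimator has likelihood ratio at least $\exp(-1)$. So for large $n$, on this event, $s_{\hat\theta,\hat e}-s$ has norm at most $Ct_n$ in $L^2(P_X)$, and hence in $L^2(\mathcal B)$.

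The Gagliardo–Nirenberg inequality and the derivative bounds give $\sup_{\mathcal B}|s_{\hat\theta,\hat e}-s|\le Ct_n^{1-p/(2m)}$ for $m>p/2$. Apply Lemma 2, with $\varepsilon$ small and $m$ large. ∎

For Theorem 3 we change the posterior and let the propensity score absorb almost all of the change.

**Lemma 3.** *Let Assumption 2 hold and $\lambda=\|\beta\|/\Gamma>1$. Let $\ell\equiv\pm1$ or, for the Euclidean norm, let $\ell(x)=w^Tx$ with $|w|=1$. If $0<r\le1$ and $0<\epsilon\le c\,r^{1-1/\lambda}$, then there is $e'\in\mathcal E_\Gamma^0$ such that the laws $P'$ and $P$ of $(X,S)$ given by $s'=e'\sigma(a_\theta+\epsilon\ell)$ and $s=\frac12\sigma(a_\theta)$ satisfy*

$$\mathrm{KL}(P',P)\le C\epsilon^2r^{2/\lambda}.$$

*The constants depend only on $\lambda$, $\Gamma$ and $\mu$.*

*Proof of Theorem 3.* We begin with (b). Let $v_0$ be the first basis vector. By the Varshamov–Gilbert bound and its sparse version [20], there are at least $\max\{2,\exp(cnr_n^2)\}$ unit vectors $v_j\perp v_0$ with $|v_j|_0\le k-1$ and pairwise distances at least $1/2$.

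Let $\epsilon=c_0r_n^{1-\Gamma/b}$. Put $\beta_0=bv_0$ and $\beta_j=b(v_0\cos t+v_j\sin t)$, where $t>0$ is the smallest number with $|\beta_j-\beta_0|=\epsilon$. For small $c_0$, the parameters $(0,\beta_j)$, $j\ge0$, are $c\epsilon$-separated in $\operatorname{dist}$.

Pair $\beta_0$ with $e\equiv\frac12$, and each other $\beta_j$ with the score from Lemma 3 for $r=r_n$. Then $n\,\mathrm{KL}(P_j,P_0)\le Cc_0^2nr_n^2$. For small $c_0$ this is at most $0.1\log N$, where $N\ge3$ is the number of hypotheses. By Fano's inequality, every test has maximal error probability at least $0.9-\log2/\log3>1/4$.

For (a), argue in the same way with $r=n^{-1/2}$, a fixed slope and the intercepts $0,\pm\epsilon$. ∎

### 2.3. Proposed algorithm: FREM

Joint risk minimization fits a function of $p$ variables, and the constants in Theorem 2 depend on $p$. We now estimate $\theta_*$ without fitting $e$. From here on the norm is Euclidean. Write

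$$b=|\beta_*|,\qquad u=\beta_*/b,\qquad\rho_*=\pi/b,\qquad z_*=(i\pi-\alpha_*)/b,$$

and let $\xi_\perp$ be the component of a vector $\xi$ orthogonal to $u$. Define

$$q(t)=\frac1b\int_{u^\perp}(ef)\Big(\frac{t-\alpha_*}b\,u+w\Big)\,dw,$$

where $f$ is the density of $X$. For real $t$, this is the density of $a_*(X)$ multiplied by $\mathbb E[e(X)\mid a_*(X)=t]$.

**Assumption 3.**

(i) $y=\sigma(a_*)$, with $|\theta_*|\le B$, $|\beta_*|\ge b_0>\Gamma$ and $|\beta_*|_0\le k$.

(ii) The unknown functions $e$ and $f$ extend holomorphically to $T_\Gamma$, where $|e|\le M$ and $|f(x+iv)|\le Mf(x)$.

(iii) $|q(i\pi)|\ge\kappa$.

The condition on $f$ holds, with $M=\exp(\rho^2/2\varsigma^2)$, for any distribution convolved with $N(0,\varsigma^2I_p)$. By Lemma 1, the condition on $e$ holds throughout $\mathcal E_{\Gamma'}$ for any $\Gamma'<\Gamma$. It also holds for (2), with every $\Gamma,\varsigma>0$ and every $d:\mathbb R^p\to[0,1]$. In all these cases $M$ does not depend on $p$.

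Condition (iii) says that the pole of the posterior is not cancelled. Since $q$ is holomorphic, for given $f$, $e\not\equiv0$ and $\beta_*$ we have $q(i\pi)=0$ only for a discrete set of intercepts. Section 2.4 gives explicit sufficient conditions. Some such condition is needed, because (ii) allows complex zeros. For example,

$$e\,\sigma(a)=e(1-\mathrm e^{-a}+\mathrm e^{-2a})\,\sigma(3a)=(e\,\mathrm e^{a})\,\sigma(-a),$$

and all three scores satisfy (ii) when $e=c\exp(-a^2)$.

The last equality shows that the overall sign needs separate treatment. For a chosen $t_0$, let

$$D(\theta)=\mathbb E\big[\{S-\sigma(-a_\theta(X))\}\,\Lambda(a_\theta(X)-t_0)\big],\qquad\Lambda(t)=\min\{\max(t,0),1\}.$$

We always have $D(-\theta_*)\le0$, since $s\le y$. We have $D(\theta_*)>0$ if $\mathbb E[e(X)\mid a_*(X)=t]\ge2\mathrm e^{-t}$ for all $t\ge t_0$. For large $t_0$, this holds when $e$ is bounded away from zero. By Lemma 1, it also holds under Assumption 1 with $X\sim N(0,I_p)$.

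Let $\psi(t)=2\cosh(t/2)\exp(-t^2)$. This even entire function and each of its derivatives are bounded on horizontal strips. Its zeros cancel the poles of $\sigma$:

$$\sigma(t)\psi(t)=\exp(t/2-t^2),\qquad\psi'(i\pi)\neq0.$$

Put

$$\varphi(\xi)=\mathbb E\big[S\mathrm e^{i\xi^TX}\big],\qquad\Psi(\theta,\xi)=\mathbb E\big[S\psi(a_\theta(X))\mathrm e^{i\xi^TX}\big].$$

The corresponding sample means are denoted by $\varphi_n$, $\Psi_n$ and $D_n$. The algorithm finds the direction in which $\varphi$ decays most slowly. It then looks for the weights $\psi(a_\theta)$ that remove the slow decay.

**Algorithm 1 (FREM).** *Input:* the data, $r\in(0,1)$ and a constant $L$. Put $R=\rho^{-1}\log(1/r)$ and $\tau=\Gamma/B$.

1. Let $\hat\xi$ maximize $|\varphi_n(\xi)|$ over $|\xi|=R$, $|\xi|_0\le k$.
2. Compute the pilot estimate $\tilde\theta$ (set to zero if undefined) by
$$\hat z=\frac1{i\tau}\operatorname{Log}\frac{\varphi_n((1+\tau/R)\hat\xi)}{\varphi_n(\hat\xi)},\qquad\tilde\theta=\frac\pi{\operatorname{Im}\hat z}\big(-\operatorname{Re}\hat z,\ \hat\xi/R\big).$$
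3. Put $\Xi=\{\xi:|\xi-\hat\xi|\le L,\ |\xi|_0\le2k\}$. Let $\hat\theta$ minimize $\max_{\xi\in\Xi}|\Psi_n(\theta,\xi)|$ over $|\theta-\tilde\theta|\le R^{-1/2}$, $|\beta|_0\le k$.
4. Replace $\hat\theta$ by $-\hat\theta$ if $D_n(-\hat\theta)>D_n(\hat\theta)$.

In the rest of Section 2, constants depend only on $\Gamma,b_0,B,M,\mu,\kappa$.

**Theorem 4.** *Suppose that Assumptions 2 and 3 hold. There are constants $L,C,c$ such that for every $r\in[r_n,c]$, with probability at least $1-\exp(-3nr^2)$,*

$$\operatorname{dist}(\hat\theta,\theta_*)\le C\,r^{\,1-\Gamma/|\beta_*|}.\tag{5}$$

*This remains true if up to $nr$ observations are replaced by arbitrary ones. If $D(\theta_*)\ge\kappa$, the same bound holds for $|\hat\theta-\theta_*|$.*

For $X\sim N(0,I_p)$, the hypotheses in Theorem 3(b) satisfy all these conditions when $M$ is large enough and $\kappa$ is small enough, because $\operatorname{Re}e\ge1/4$. Hence, for $k\ge2$ and $r_n\le c$, the minimax rate over this class is

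$$\Big(\frac{k\log(\mathrm ep/k)}n\Big)^{\frac12\left(1-\Gamma/b_0\right)}.$$

We note three further consequences.

- For a Gaussian-smoothed feature distribution and the annotator (2), every $\Gamma>0$ is admissible. Under (iii), the rate is then $r_n^{1-\varepsilon}$ for every $\varepsilon>0$, nearly the rate for fully labeled data.
- Thresholding $\hat\beta$ selects the active predictors whenever their coefficients exceed twice the bound (5) in absolute value. The propensity score need not be sparse.
- Exact analyticity is not required. By coupling, it suffices that the law of $(X,S)$ be within total variation distance $r/2$ of a law satisfying the assumptions. This costs a further $\exp(-nr/6)$ in probability.

The proof uses three lemmas. For $h$ holomorphic on $T_\Gamma$, define

$$[h]=\mathbb E\sup_{0\le t<\rho}|h(X+itu)|,\qquad\mathcal R(h)=\frac{2\pi i}b\int_{u^\perp}(hef)(z_*u+w)\,dw.$$

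Note that $a_*=i\pi$ on the set of integration and that $|\mathrm e^{itz_*}|=\mathrm e^{-\rho_*t}$. Put $\delta=\frac14\min\{\rho-\pi/b_0,\ \pi/B\}$, so that $4\delta\le\rho_*\le\rho-4\delta$.

**Lemma 4.** *Under Assumptions 2 and 3 the following hold.*

*(a) If $[h]<\infty$ and $t\ge0$, then $|\mathcal R(h)|\le C[h]$ and*

$$\mathbb E\big[Sh(X)\mathrm e^{itu^TX}\big]=\mathrm e^{itz_*}\big\{\mathcal R(h)+O([h]\mathrm e^{-\delta t})\big\}.$$

*(b) $|\varphi(\xi)|\le C\exp(-\rho_*|\xi|-\delta|\xi_\perp|)$.*

*(c) $\big|\mathbb E[S\psi(a_*(X))a_\theta(X)\mathrm e^{i\xi^TX}]\big|\le C|\theta|\,\mathrm e^{-\rho|\xi|}$ for all $\theta$ and $\xi$.*

For $\eta\perp u$, let $G(\eta)=\mathcal R(\mathrm e^{i\eta^Tx})$. Part (a) gives

$$\varphi(tu+\eta)=\mathrm e^{itz_*}\{G(\eta)+O(\mathrm e^{-\delta t})\}.\tag{6}$$

Moreover,

$$|G(0)|\ge2\pi\kappa,\qquad|\nabla G|\le C,\qquad|G(\eta)|\le C\mathrm e^{-\delta|\eta|}.\tag{7}$$

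The first bound is Assumption 3(iii), and the second follows from (a). The third follows from (b) by letting $t\to\infty$ in (6).

**Lemma 5.** *Let Assumption 2 hold, and let $F(t_1,t_2,x,s)$ be bounded by $C$ and $C$-Lipschitz in $(t_1,t_2)$. Let $A\ge1$ and $r\ge r_n$. With probability at least $1-\exp(-5nr^2)$, the sample mean of $F(a_\theta(X),\eta^TX,X,S)$ is within $CAr$ of its expectation, simultaneously for all $|\theta|,|\eta|\le A$ with $|\beta|_0,|\eta|_0\le3k$. This remains true after up to $nr$ observations are replaced.*

**Lemma 6.** *Let Assumptions 2 and 3 hold, and let $R\ge C$, $|\hat\xi|=R$, $u^T\hat\xi\ge0$ and $|\varphi(\hat\xi)|\ge\kappa\mathrm e^{-\rho_*R}$. Suppose that $|\varphi_n-\varphi|\le\mathrm e^{-(\rho_*+\delta)R}$ at the two points used in step 2. Then $|\hat\xi-Ru|\le L_0$ for a constant $L_0$, and $|\tilde\theta-\theta_*|\le C/R$.*

*Proof of Theorem 4.* By (7), there is a constant $L_1$ such that $|G(\eta)|\le\pi\kappa$ for $|\eta|\ge L_1$. Take $L=L_0+L_1$. We have $r=\mathrm e^{-\rho R}$, so $R$ is as large as we wish when $c$ is small.

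Apply Lemma 5 three times:

- to $\varphi_n$, with $A=R+\tau$;
- to $\Psi_n(\theta,Ru+\eta)$, with constant $A$ and $F=s\psi(t_1)\mathrm e^{it_2}\mathrm e^{iRu^Tx}$;
- to $D_n$, with constant $A$.

We work on the intersection of the three events, which has probability at least $1-\exp(-3nr^2)$. Negating $\hat\xi$ negates the outputs of steps 2 and 3, so we may assume $u^T\hat\xi\ge0$.

*The pilot.* The error of $\varphi_n$ is at most $CR\mathrm e^{-\rho R}\le\mathrm e^{-(\rho_*+\delta)R}$. The point $Ru$ is feasible in step 1, so (6) and (7) give $|\varphi(\hat\xi)|\ge\kappa\mathrm e^{-\rho_*R}$. Lemma 6 applies, and $\theta_*$ is feasible in step 3. Let $\hat\theta$ be the output of that step, and put $\Delta=\hat\theta-\theta_*=(\Delta_\alpha,\Delta_\beta)$. Then $|\Delta|\le2R^{-1/2}$.

*An upper bound on the residue.* Every $\xi\in\Xi$ has $|\xi|\ge R-L$, so $|\Psi(\theta_*,\xi)|\le Cr$ by Lemma 4(c). Also, $\xi-Ru$ is $3k$-sparse and has norm at most $L+L_0$. Thus $\Psi_n$ has error at most $Cr$ throughout step 3, and the definition of $\hat\theta$ gives

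$$|\Psi(\hat\theta,\xi)-\Psi(\theta_*,\xi)|\le Cr\qquad(\xi\in\Xi).\tag{8}$$

Write $(\Delta_\beta)_\perp=dw$ with $d>0$ and $|w|=1$, or with $d=0$ and $w=0$. Put $\zeta=\Delta_\alpha+z_*u^T\Delta_\beta$. Then $a_\Delta(z_*u+x)=\zeta+dw^Tx$ for $x\perp u$. Since $\operatorname{Im}z_*\ge\pi/B$ and $|z_*|\le C$,

$$c|\Delta|\le|\zeta|+d\le C|\Delta|.\tag{9}$$

For $|t|\le L_1$, the frequency $Ru+tw$ belongs to $\Xi$. Let

$$h(x)=\{\psi(a_{\hat\theta}(x))-\psi(a_*(x))\}\,\mathrm e^{itw^Tx}.$$

Taylor's formula gives $[h]\le C|\Delta|$ and $[h-\psi'(a_*)a_\Delta\mathrm e^{itw^Tx}]\le C|\Delta|^2$. With $g(t)=G(tw)$, it follows that

$$\mathcal R(h)=\psi'(i\pi)\{\zeta g(t)-id\,g'(t)\}+O(|\Delta|^2).$$

By Lemma 4(a) and (8),

$$m:=\max_{|t|\le L_1}|\zeta g(t)-id\,g'(t)|\le C\big(r\mathrm e^{\rho_*R}+|\Delta|^2+\mathrm e^{-\delta R}|\Delta|\big).\tag{10}$$

*A lower bound on the residue.* We claim that $m\ge c(|\zeta|+d)$. Let $C_1$ be the bound on $|\nabla G|$ in (7).

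If $\pi\kappa|\zeta|\ge C_1d$, then taking $t=0$ gives $m\ge\pi\kappa|\zeta|$, which proves the claim.

Otherwise $\lambda=\zeta/(id)$ satisfies $|\lambda|\le C$, and $|g'-\lambda g|\le m/d$ on $[-L_1,L_1]$. Integrating gives

$$|g(\pm L_1)-\mathrm e^{\pm\lambda L_1}g(0)|\le Cm/d.$$

For one of the signs, $|\mathrm e^{\pm\lambda L_1}g(0)|\ge2\pi\kappa$, while $|g(\pm L_1)|\le\pi\kappa$. So $m\ge cd$, which again proves the claim.

*Conclusion.* Combine the claim with (9) and (10). For large $R$, the last two terms of (10) are absorbed, and

$$|\Delta|\le Cr\mathrm e^{\rho_*R}=Cr^{1-\rho_*/\rho}=Cr^{1-\Gamma/b}.$$

Finally, $D$ is $C$-Lipschitz and $D(-\theta_*)\le0$. If $D(\theta_*)\ge\kappa$, then $D_n(\hat\theta)-D_n(-\hat\theta)\ge\kappa-C|\Delta|-Cr>0$, so step 4 selects the correct sign. ∎

### 2.4. Computational issues

Steps 1 and 3 of Algorithm 1 are non-convex. For $X\sim N(0,I_p)$ they can be replaced by efficient steps, under a stronger form of Assumption 3(iii).

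**Assumption 4.** $\mathbb E[e(X)\mid a_*(X)=0]\ge\kappa$, and for some real $\vartheta$,

$$\operatorname{Re}\{\mathrm e^{-i\vartheta}e(x+i\rho_*u)\}\ge\kappa\,e(x)\quad\text{whenever }a_*(x)=0.$$

For Gaussian $X$, this implies $|q(i\pi)|\ge c\kappa^2$. It holds for some $\kappa>0$ in each of the following cases:

- $e\in\mathcal E_\Gamma^0$;
- $e\in\mathcal E_\Gamma$ and $b>2\Gamma$, by Lemma 1;
- $e$ is logistic with slope $|\gamma|<b$.

In the last case, $e(x+i\rho_*u)$ has modulus at least $e(x)$ and argument between $0$ and $\rho_*\gamma^Tu\in(-\pi,\pi)$.

**Theorem 5.** *Let $X\sim N(0,I_p)$, and let Assumptions 3 and 4 hold with $k=p$. There are a constant $K$ and an algorithm using $O(np^K)$ arithmetic operations whose output satisfies, for $n\ge Cp^K$ and with probability at least $0.95$,*

$$\operatorname{dist}(\hat\theta,\theta_*)\le C\,(p/n)^{\frac12(1-\Gamma/|\beta_*|)}.$$

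The sign can then be selected by step 4 of Algorithm 1.

*Proof.* We find a starting point of constant accuracy, and then take Newton steps at increasing frequencies.

*The starting point.* Use half of the sample, and let $R$ be a large constant. Define the symmetric Hermite tensors $H_m$ by $\exp(w^Tx-w^Tw/2)=\sum_m\langle H_m(x),w^{\otimes m}\rangle/\sqrt{m!}$, and put $U_m=\mathbb E[SH_m(X)]$. Then

$$\varphi(\xi)=\mathrm e^{-|\xi|^2/2}\sum_{m\ge0}\frac{i^m}{\sqrt{m!}}\langle U_m,\xi^{\otimes m}\rangle,\qquad\sum_m\|U_m\|_F^2\le1,\qquad\mathbb E\|H_m(X)\|_F^2\le p^m.$$

Truncating at a constant degree $K\ge2$ approximates $\varphi$ on the sphere $|\xi|=R$ to any prescribed constant accuracy. Fix a small constant $\varepsilon$. For $n\ge Cp^K$, with probability at least $0.99$, the sample means $\hat U_m$ satisfy $\|\hat U_m-U_m\|_F\le\varepsilon$ for all $m\le K$.

View $\hat U_m$, $1\le m\le K$, as a $p\times p^{m-1}$ matrix. Let $V$ be the span of the left singular vectors of these matrices with singular values at least $\varepsilon$. Then $\dim V\le4K/\varepsilon^2$. Replacing one factor at a time and using symmetry, we get

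$$|\langle\hat U_m,\xi^{\otimes m}-(P_V\xi)^{\otimes m}\rangle|\le m\varepsilon R^m\qquad(|\xi|=R).$$

If $V\ne\mathbb R^p$, enlarge it by one orthogonal direction. The sphere of the enlarged space realizes every value of $P_V\xi$. Searching a net of constant size in that sphere therefore maximizes $|\varphi|$ over $|\xi|=R$ to within $\kappa\mathrm e^{-\rho R}$.

By (6), (7) and Lemmas 5 and 6, step 2 of Algorithm 1 now gives $\theta_0$ with $\operatorname{dist}(\theta_0,\theta_*)\le C/R$. The total failure probability is at most $0.02$. The iteration below commutes with $\theta\mapsto-\theta$, so we may assume $|\theta_0-\theta_*|\le C/R$.

*The iteration.* For a constant $R_0$ and $0\le j\le J$, put

$$R_j=R_0+j,\qquad n_j=\lceil(J-j+1)\,p\,\mathrm e^{2\rho R_j}\rceil.$$

Take the largest $J$ with $\sum_jn_j\le n/2$. Maximality gives $\mathrm e^{-\rho R_J}\le C\sqrt{p/n}$.

Given $\theta_j$, let $\xi_j=R_j\beta_j/|\beta_j|$ and $\tilde X=(1,X^T)^T$, and define

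$$m_j=\mathbb E\big[S\psi(a_{\theta_j}(X))\tilde X\mathrm e^{i\xi_j^TX}\big],\qquad A_j=\mathbb E\big[S\psi'(a_{\theta_j}(X))\tilde X\tilde X^T\mathrm e^{i\xi_j^TX}\big].$$

Estimate both from $n_j$ fresh observations, and set

$$\theta_{j+1}=\theta_j-\arg\min_{d\in\mathbb R^{p+1}}|\hat A_jd-\hat m_j|.$$

The output is $\theta_{J+1}$, and the iteration costs $O(np^2)$ operations. By Bernstein's inequality and a net of the unit sphere, $|\hat m_j-m_j|+\|\hat A_j-A_j\|_{\rm op}\le C\mathrm e^{-\rho R_j}$, except with probability $\exp(-5(J-j+1)p)$. These probabilities sum to less than $0.01$.

*Conditioning.* Let $\mathcal A=\mathcal R(\tilde x\tilde x^T)$, taken entrywise. For real $\Delta$, define $\zeta,d,w$ as in (9), and put $\Delta'=(\bar\zeta,dw)$. Let $W$ be standard normal on $u^\perp$, and let $\phi$ be the standard normal density. Then

$$\Delta'^T\mathcal A\Delta=\frac{2\pi i}b\,\phi(z_*)\,\mathbb E\big[e(z_*u+W)\,|\zeta+dw^TW|^2\big].$$

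By Assumption 4, the modulus is at least $c\,\mathbb E[e((\operatorname{Re}z_*)u+W)\,|\zeta+dw^TW|^2]$. The first factor under this expectation lies in $[0,1]$ and has mean at least $\kappa$. The second exceeds $c|\Delta|^2$ with probability at least $1-\kappa/2$. Hence $|\mathcal A\Delta|\ge c|\Delta|$.

*One step.* Let $\epsilon_j=|\theta_j-\theta_*|$, and suppose that $R_j\epsilon_j$ is small. We have $|\xi_j-R_ju|\le CR_j\epsilon_j$. Apply Lemma 4(a), with $\exp(i(\xi_j-R_ju)^Tx)$ included in $h$. In operator norm,

$$A_j=\mathrm e^{iR_jz_*}\big\{\psi'(i\pi)\mathcal A+O(R_j\epsilon_j+\mathrm e^{-\delta R_j})\big\}.$$

So for large $R_0$, we have $|\hat A_jd|\ge c\,\mathrm e^{-\rho_*R_j}|d|$ for all real $d$.

Next, $\psi(a_{\theta_j})-\psi'(a_{\theta_j})a_{\theta_j-\theta_*}$ equals $\psi(a_*)$ plus a quadratic Taylor remainder. Apply Lemma 4(c) to the first term and Lemma 4(a) to the second. This gives

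$$|m_j-A_j(\theta_j-\theta_*)|\le C\big(\mathrm e^{-\rho R_j}+\mathrm e^{-\rho_*R_j}\epsilon_j^2\big).$$

Comparing the least squares solution with $d=\theta_j-\theta_*$, we obtain

$$\epsilon_{j+1}\le C_1(\epsilon_j^2+E_j),\qquad E_j=\mathrm e^{-(\rho-\rho_*)R_j},$$

where $C_1\ge1$ does not depend on $R_0$.

*Induction.* Put $C_2=2C_1\mathrm e^\rho$. Choose $R_0$ so large that, for all $j$, $C_2^2E_j\le1$ and $C_2R_jE_j$ is small enough for the preceding step. Then choose $R$ so that $\epsilon_0\le\mathrm e^{-\rho R_0}$. If $\epsilon_j\le C_2E_j$, then $\epsilon_{j+1}\le2C_1E_j\le C_2E_{j+1}$. Hence $\epsilon_{J+1}\le CE_J\le C(p/n)^{(1-\Gamma/b)/2}$. ∎

## 3. Conclusions

The ordering of slopes was introduced to choose between two factors of a parametric model. We have shown that it identifies a logistic posterior even when the propensity score is nonparametric, and that the ratio of the slopes determines the minimax exponent. For smooth feature distributions without cancellation, the dimension enters only through $k\log(\mathrm ep/k)/n$, as it does for fully labeled data.

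The results have limitations. They rely on the logistic form of the posterior, and the estimators need a bound $\Gamma$. The constants may be large, and we have not evaluated the methods experimentally. Propensity scores as steep as the posterior, such as the schemes S2–S4 in the experiments of [12], are not covered, and Theorem 1(b) shows that slope information alone cannot handle them. Adaptation to $\Gamma$ and efficient algorithms for sparse posteriors or non-Gaussian features remain open.

## Appendix

*Proof of Lemma 1.* Let $\|v\|_\circ=1$. The function $g(\zeta)=\log e(x+\zeta v/\Gamma)-\log e(x)$ maps the strip $|\operatorname{Im}\zeta|<\pi$ into itself and fixes $0$. The map $\tanh(\zeta/4)$ takes this strip conformally onto the unit disc. By the Schwarz lemma,

$$|\tanh(g(\zeta)/4)|\le|\tanh(\zeta/4)|.$$

Real $\zeta$ gives the first inequality. Imaginary $\zeta$ gives the other two, because $|\operatorname{Im}\operatorname{artanh}z|\le\arctan|z|$ and $|\operatorname{artanh}z|\le\operatorname{artanh}|z|$ in the disc. ∎

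*Proof of Lemma 2.* We use $F$, $v$ and $z$ from the proof of Theorem 1. Let $x$ range over the unit ball of the hyperplane $\{a=0\}$, centered at its point nearest to the origin. These points are uniformly bounded.

Choose $\rho'<\rho$ with $1-\pi/(b\rho')>\omega$, and consider the rectangle $|\operatorname{Re}\zeta|\le t_1$, $0\le\operatorname{Im}\zeta\le\rho'$. As $t_1\to\infty$, the harmonic measure of its lower side at the point $it$ tends to $1-t/\rho'$, uniformly in $t$. Fix $t_1$ so that this measure is at least $\omega$ for $0<t\le\pi/b$. Let $\mathcal B$ contain the origin and all segments $x+[-t_1,t_1]v$. Put $\eta=\sup_{\mathcal B}|s_{\theta,e}-s_{\theta',e'}|$. Since $\Theta$ is bounded, we may assume that $\eta$ is small.

By Lemma 1 and (3), $|F(x+\zeta v)|$ is at most $C$ on the rectangle and at most $C\eta$ on its lower side. The two-constants theorem [21] bounds $\log|F|$ by the average of the logarithms of these bounds, weighted by harmonic measure. So $|F(z)|\le C\eta^\omega$.

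Lemma 1 and $e(0)\ge\kappa$ give $|e(z)|\ge c$. Thus (4) is within $C\eta^\omega$ of $i\pi m$ for an odd integer $m$, which does not depend on $x$. The affine function $a'-ma$ is then $O(\eta^\omega)$ on the unit ball in $\{a=0\}$, and so is its derivative along $v$. Since $\beta^Tv\ge b$, we get

$$|\theta'-m\theta|\le C\eta^\omega.$$

It remains to show that $m=1$ for small $\eta$. Otherwise, take a sequence of counterexamples with $\eta\to0$. The integers $m$ are bounded, and $e'(0)\ge s_{\theta,e}(0)-\eta\ge c$. By Lemma 1 and Montel's theorem, along a subsequence $m\neq1$ is constant, the parameters converge, and both scores converge locally uniformly to members of $\mathcal E_\Gamma$. The limits satisfy $\theta'=m\theta$ and $s_{\theta,e}=s_{\theta',e'}$ on $\mathcal B$. This contradicts Theorem 1(a).

For a prescribed ball, first consider the complexified real lines through its center. On each, apply the two-constants theorem to a long rectangle with $|\operatorname{Im}\zeta|<\rho'$, slit along the diameter of the ball. The slit has harmonic measure at least some $\omega_1>0$ on any fixed compact subset of the rectangle. So an error $\eta$ on the prescribed ball gives an error at most $C\eta^{\omega_1}$ on $\mathcal B$, and the first part applies. ∎

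*Proof of Lemma 3.* Write $a=a_\theta$. Exact compensation would require

$$2e'=\frac{\sigma(a)}{\sigma(a+\epsilon\ell)}=1+(\mathrm e^{-\epsilon\ell}-1)\,\sigma(-a).\tag{11}$$

This function has poles in $T_\Gamma$, where $|\operatorname{Im}a|<\pi\lambda$. We remove them with a factor that is nearly $1$ on the real line.

Let $H=2\pi\lceil\lambda\rceil$, and let $l$ range over the odd positive integers below $H/\pi$. Let $P_l$ be the Lagrange basis polynomials for the nodes $\cosh(\pi l)$. For real $N\ge0$, put

$$m_N(t)=\cos(Nt)\sum_l\frac{P_l(\cos t)}{\cosh(\pi lN)},\qquad h_N(t)=\sigma(-t)(1-m_N(t)).$$

Then $m_N(\pm i\pi l)=1$, and $|m_N(t)|\le C\exp(N(|\operatorname{Im}t|-\pi))$ for $|\operatorname{Im}t|\le H$. So $h_N$ is holomorphic and bounded on this strip.

On the lines $|\operatorname{Im}t|=H$ and $|\operatorname{Im}t|=\pi\min(\lambda,2)$, the function $\sigma(-t)$ is bounded. There $|h_N(t)|\le C\exp(N(|\operatorname{Im}t|-\pi))$. The three-lines theorem extends this bound to $|\operatorname{Im}t|=\pi\lambda$, and the maximum principle gives

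$$|h_N(t)|\le C\mathrm e^{\pi(\lambda-1)N}\qquad(|\operatorname{Im}t|\le\pi\lambda).\tag{12}$$

Since $\ell$ may be unbounded, we lower the frequency where $|\ell|$ is large. Let $\chi(t)=\int_{-1/2}^{1/2}\phi(t+x)\,dx$, with $\phi$ the standard normal density. This entire function satisfies $\sum_{j\in\mathbb Z}\chi(t-j)=1$ for real $t$. It also satisfies $|\chi(t)|\le C\exp(-(\operatorname{Re}t)^2/4)$ for $|\operatorname{Im}t|\le\rho$. Define $N$ by $\mathrm e^{-\pi\lambda N}=r$, and set

$$2e'=1+(\mathrm e^{-\epsilon\ell}-1)\sum_{|j|\le N}\chi(\ell-j)\,h_{N-|j|}(a).$$

This function is real on $\mathbb R^p$. For small $c$, the hypothesis $\epsilon\le c\,\mathrm e^{-\pi(\lambda-1)N}$ gives $\epsilon(1+N)\le1$. Hence $|(\mathrm e^{-\epsilon\ell}-1)\chi(\ell-j)|\le C\epsilon(1+|j|)$ on $T_\Gamma$ for $|j|\le N$. By (12),

$$|2e'-1|\le C\epsilon\,\mathrm e^{\pi(\lambda-1)N}\sum_j(1+|j|)\mathrm e^{-\pi(\lambda-1)|j|}\le\tfrac12,$$

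so $e'\in\mathcal E^0_\Gamma$.

Set $m_{N'}\equiv1$ for $N'<0$. On $\mathbb R^p$, identity (11) gives

$$2(s'-s)=-\sigma(a+\epsilon\ell)\,\sigma(-a)\,(\mathrm e^{-\epsilon\ell}-1)\sum_{j\in\mathbb Z}\chi(\ell-j)\,m_{N-|j|}(a).$$

For every $j$ we have $|m_{N-|j|}(a)|\le C\mathrm e^{-\pi N+\pi|j|}$, so the sum is at most $C\mathrm e^{-\pi N+\pi|\ell|}$ in modulus. Therefore $|s'-s|\le Cs\,\epsilon\,\mathrm e^{-\pi N}\mathrm e^{7|\ell|}$. Since $s\le\frac12$,

$$\mathrm{KL}(P',P)\le\mathbb E\frac{(s'-s)^2}{s(1-s)}\le C\epsilon^2\mathrm e^{-2\pi N}\,\mathbb E\,\mathrm e^{14|\ell(X)|}\le C\epsilon^2r^{2/\lambda}.\qquad∎$$

*Proof of Lemma 4.* (a) For $w\perp u$, put $H_w(\zeta)=(hef)(\zeta u+w)$ and $\bar H_w(x)=\sup_{0\le x'<\rho}|H_w(x+ix')|$. Assumption 3(ii) gives $\iint\bar H_w(x)\,dx\,dw\le M^2[h]$. The mean value inequality on the disc of radius $\delta$ about $z_*$ gives $|H_w(z_*)|\le\frac2{\pi\delta}\int\bar H_w$. Hence $|\mathcal R(h)|\le C[h]$.

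The expectation in (a) equals

$$\int_{u^\perp}\int_{\mathbb R}\sigma(\alpha_*+b\zeta)\,H_w(\zeta)\,\mathrm e^{it\zeta}\,d\zeta\,dw.$$

Move the inner contour to $\operatorname{Im}\zeta=\rho_*+\delta$. For almost every $w$ the function $\bar H_w$ is integrable, so the vertical sides contribute nothing along suitable sequences tending to $\pm\infty$. The only pole crossed is $z_*$, where $\sigma(\alpha_*+b\zeta)$ has residue $1/b$. It contributes $\mathrm e^{itz_*}\mathcal R(h)$. On the new contour $\sigma$ is bounded, so the remaining integral is $O([h]\mathrm e^{-(\rho_*+\delta)t})$.

The contour shifts below are justified in the same way, line by line.

(b) By conjugation we may assume $t=u^T\xi\ge0$, and we may assume $\xi\neq0$. Put

$$v=\rho_*\xi/|\xi|+\delta\,\xi_\perp/|\xi_\perp|,$$

omitting the last term if $\xi_\perp=0$. Then

$$|v|\le\rho_*+\delta,\qquad0\le u^Tv\le\rho_*,\qquad\xi^Tv=\rho_*|\xi|+\delta|\xi_\perp|.$$

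If $u^Tv\le\rho_*-\delta$, shift the integral defining $\varphi$ by $iv$. The factor $\sigma(a_*)$ stays bounded, so $|\varphi(\xi)|\le C\mathrm e^{-\xi^Tv}$.

Otherwise, shift by $iv_\perp$, which leaves $a_*$ unchanged, and repeat the proof of (a). All imaginary parts used have norm at most $|v|+2\delta<\rho$. We obtain $|\varphi(\xi)|\le C\exp(-\xi_\perp^Tv_\perp-\rho_*t)\le C\mathrm e^{-\xi^Tv}$.

(c) The function $\sigma(a_*)\psi(a_*)=\exp(a_*/2-a_*^2)$ is holomorphic and bounded on $T_\Gamma$. Shift by $it\xi/|\xi|$ and let $t\uparrow\rho$. ∎

*Proof of Lemma 5.* It suffices to bound the upper deviations of $\pm\operatorname{Re}F$ and $\pm\operatorname{Im}F$. As in [12], we use the vector contraction inequality [22]. For $L$-Lipschitz functions $h_j$ and independent random signs, it states that

$$\mathbb E\sup_g\sum_j\varepsilon_jh_j(g(x_j))\le\sqrt2L\,\mathbb E\sup_g\sum_{j,l}\varepsilon_{jl}\,g_l(x_j).$$

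Together with symmetrization, it bounds each expected supremum by

$$\frac{CA}n\Big(\sqrt n+\mathbb E\max_{|w|\le1,\ |w|_0\le3k}\ \sum_j\varepsilon_jw^TX_j\Big).$$

Taking a $1/2$-net for each support leaves at most $\exp(Cnr_n^2)$ vectors $w$. By Assumption 2, the bound is at most $CAr_n$.

Changing one observation changes each sample mean by at most $C/n$. The bounded differences inequality therefore adds $Cr$ at the stated probability. Replacing $nr$ observations adds a further $Cr$. ∎

*Proof of Lemma 6.* Lemma 4(b) gives $|\hat\xi_\perp|\le C$. Hence $t=u^T\hat\xi=R-O(1/R)$, and $|\hat\xi-Ru|\le L_0$. By (6), $|G(\hat\xi_\perp)|\ge\kappa/2$ for large $R$.

The second point used in step 2 has parallel component $t+\tau+O(R^{-2})$ and orthogonal component $\hat\xi_\perp+O(1/R)$. By (6), (7) and the assumed accuracy of $\varphi_n$, the ratio in step 2 equals $\mathrm e^{i\tau z_*}+O(1/R)$.

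The number $\mathrm e^{i\tau z_*}$ has modulus at least $c$, and its argument $-\tau\alpha_*/b$ lies in $(-1,1)$. So $\hat z=z_*+O(1/R)$. Since $\hat\xi/R=u+O(1/R)$ and $\theta_*=\pi(-\operatorname{Re}z_*,u)/\operatorname{Im}z_*$, we get $|\tilde\theta-\theta_*|\le C/R$. ∎
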